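# Polynomial Evaluation Complexity of Nonlinear Complementarity Problems over Convex Families of $P_0$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of a mapping $f$ are needed to solve its complementarity problem (CP) with residual $\epsilon$. Polynomial bounds are known for monotone mappings, while non-interior continuation methods converge on the much larger class of $P_0$-functions. We show that one property of the monotone class suffices for a polynomial bound: it is closed under convex combinations. (a) If $f$ is $L$-Lipschitz and lies in a known convex family of $P_0$-functions, then $O(n^3\log(2L/\epsilon))$ evaluations suffice on the unit cube. A similar bound holds on the orthant under the condition of Hotta and Yoshise, given a bound on their trajectory. Neither differentiability nor a bound on the handicap is required. (b) These results follow from a bound for arbitrary convex families of Lipschitz mappings whose solutions are unique in a quantitative sense. That bound is optimal for deterministic methods up to a factor $\log n$. (c) For mappings with a sign-definite Jacobian and no positive feedback, and for mappings whose Jacobians lie in an interval of $P_0$-matrices, the family need not be known. Only evaluations of $f$ are counted; we do not bound the arithmetic work between them.

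## 1 Introduction

For a continuous mapping $f:\mathbb R^n\to\mathbb R^n$ and $N=\{1,\dots,n\}$, the complementarity problem (CP) reads

$$
\begin{array}{ll}
\text{Find} & x\in\mathbb R^n\\
\text{such that} & x\ge0,\ \ f(x)\ge0,\ \ x_if_i(x)=0\ \ (i\in N).
\end{array}
$$

The usual classes of mappings are defined through the products $p_i=(x_i-y_i)(f_i(x)-f_i(y))$ for $x\ne y$. The mapping is *monotone* if always $\sum_ip_i\ge0$. It is a *$P_*(\kappa)$-mapping* if always $\sum_i(p_i+4\kappa\max\{p_i,0\})\ge0$, and the least such $\kappa\ge0$ is its *handicap*. It is a *$P_0$-function* if there is always an index $i$ with $x_i\ne y_i$ and $p_i\ge0$.

Hotta and Yoshise [9] built a non-interior continuation method on the mapping

$$
U(u,x,y)=\Big(u,\ \ x+y-\sqrt{(x-y)^2+4u},\ \ y-f(x)\Big),\qquad u\ge0,
$$

where the operations are componentwise. Let $V$ denote the last two blocks of $U$. For continuously differentiable $f$, they proved global convergence under the following assumption.

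**Condition 1.1** (Condition 2.2 of [9]).

(i) *$f$ is a $P_0$-function.*

(ii) *Some $x>0$ satisfies $f(x)>0$.*

(iii) *The preimage under $U$ of each compact subset of $\mathbb R^n_+\times V(\mathbb R^n_{++}\times\mathbb R^{2n})$ is bounded.*

They also raised the prospect of a polynomial complexity bound. The main polynomial bounds available today are of three kinds.

**Monotone problems.** The ellipsoid method applies to nonlinear monotone problems [13]. Dai, Diao, Liu and Zhang [3] recently obtained a polynomial iteration bound for a smoothing Newton method in symmetric cone programming.

**Problems with a bounded handicap.** For linear $f$, interior-point methods are polynomial in the input size and in $\kappa$ [11]; see [4, 14] for recent improvements. The nonlinear version in [10] needs an additional smoothness condition. These bounds say nothing about $P_0$-functions with no finite handicap.

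**Contractions.** Chen, Li and Yannakakis [1] showed that polynomially many evaluations suffice to approximate a fixed point of an $\ell_\infty$-contraction. Haslebacher, Lill, Schnider and Weber [7] extended this to all $\ell_p$-norms. Neither method is known to run in polynomial time.

Each of these results rests on a particular inequality or norm. In this paper we ask how much must be added to Condition 1.1 to make the number of evaluations polynomial. It turns out that the following assumption, which mentions no norm or potential function, is enough.

**Condition 1.2.** *We are given families $\mathcal F_1,\dots,\mathcal F_\nu$ of $P_0$-functions, each closed under convex combinations, and $f$ belongs to one of them. We need not know which.*

The monotone mappings form one such family. Section 6 gives others, containing mappings that have no finite handicap and are not monotone in any inner product. The class of all $P_0$-functions is not convex, as the average of $(x_2,0)$ and $(0,x_1)$ shows. Hence Condition 1.2 is a real restriction.

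We work in the oracle model of [1, 7, 15]. A method knows the families and the stated constants, learns about $f$ only by evaluating it, and is charged only for these evaluations. Our results are as follows.

- Under Condition 1.2, an $L$-Lipschitz problem on the unit cube can be solved with residual $\epsilon$ in $O(n^3\log(2L/\epsilon)+n\log\nu)$ evaluations (Theorem 5.3).
- Under Conditions 1.1 and 1.2, the CP can be solved with residual $\epsilon$ in $O(n^3\log(LR/\epsilon)+n\log\nu)$ evaluations. Here $R$ is a given bound on the trajectory of [9], and $L$ is a given Lipschitz constant on $[0,R]^n$ (Theorem 5.4).
- Both results come from Theorem 4.1, which does not use the $P_0$-property. It applies to any convex family of Lipschitz mappings on a box whose approximate solutions are nearly unique. Its bound is optimal for deterministic methods up to a factor $\log n$ (Theorem 7.3).

These are not polynomial-time results, and they do not bound the Newton iteration of [9]. A polynomial-time version of Theorem 5.3 would solve the $P$-matrix linear CP, whose complexity is open [14].

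Several ingredients have a history. Discarding a fixed fraction of the remaining hypotheses is the principle of the center-of-gravity method [15] and of the halving algorithm [12]. Choosing the evaluation point by a fixed point theorem is the idea of [1] and [7], and our Lemma 3.2 adapts the balanced point of [1]. The main new step is Lemma 3.1, in which convexity of the family replaces the geometry of a norm.

Section 2 introduces a finite set of candidates for the solution. Section 3 shows that there is always a point whose evaluation refutes many of them. Section 4 states the method and its complexity. Section 5 treats $P_0$-functions, Section 6 gives examples, and Section 7 proves the lower bound.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|_2$ for the Euclidean norm. Lipschitz constants refer to $\|\cdot\|$ and are taken to be at least $1$. The tolerance $\epsilon$ lies in $(0,1]$. The vector of ones is $e$, the unit vectors are $e^i$, and $\mathrm{id}$ is the identity mapping.

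## 2 A set of candidates for the solution

Let $X=\prod_i[l_i,u_i]$ be a box with $0<u_i-l_i\le\Delta$, and let $\Pi$ be the projection onto $X$. For $x\in X$ and $a\in\mathbb R^n$ define

$$
\operatorname{res}(x,a):=\|x-\Pi(x-a)\|.
$$

The *residual* of $g:X\to\mathbb R^n$ at $x$ is $\operatorname{res}(x,g(x))$. A point with residual zero is a *solution* for $g$. By Brouwer's theorem, every continuous $g$ has one.

We call $x$ a *$\delta$-solution* for $g$ if $\operatorname{res}(x,a)=0$ for some $a$ with $\|a-g(x)\|\le\delta$. Equivalently, for every $i\in N$,

$$
g_i(x)\le\delta\ \text{ if } x_i>l_i,\qquad g_i(x)\ge-\delta\ \text{ if } x_i<u_i. \tag{1}
$$

**Lemma 2.1.** *Let $g$ be $L$-Lipschitz on $X$.*

(i) *The residual of $g$ is $L$-Lipschitz, and it is at most $\delta$ at every $\delta$-solution.*

(ii) *If the residual at $x$ is at most $\epsilon$, then $\Pi(x-g(x))$ is a $2L\epsilon$-solution.*

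(iii) *If $x$ and $y$ are $\delta$-solutions, then $(x_i-y_i)(g_i(x)-g_i(y))\le2\delta|x_i-y_i|$ for every $i\in N$.*

*Proof:* The $i$th component of $x-\Pi(x-a)$ is the median of $x_i-u_i$, $a_i$ and $x_i-l_i$. Hence

$$
|\operatorname{res}(x,a)-\operatorname{res}(x',a')|\le\max\{\|x-x'\|,\|a-a'\|\},
$$

which gives (i). For (ii), put $x'=\Pi(x-g(x))$ and $a=g(x)-(x-x')$. Then $\Pi(x'-a)=x'$ and $\|a-g(x')\|\le(L+1)\epsilon$. For (iii), suppose that $x_i>y_i$. Then $x_i>l_i$ and $y_i<u_i$, so (1) gives $g_i(x)-g_i(y)\le2\delta$. The case $x_i<y_i$ is symmetric. ∎

Until the end of Section 4 we assume the following.

**Condition 2.2.** *Numbers $L$, $\epsilon$ and $\delta\in(0,\epsilon/3]$ are given, together with families $\mathcal F_1,\dots,\mathcal F_\nu$ of $L$-Lipschitz mappings from $X$ to $\mathbb R^n$.*

(i) *Each $\mathcal F_j$ is convex, and $f$ belongs to one of them.*

(ii) *Any two $\delta$-solutions for the same member of a family are within distance $\rho:=\epsilon/(3L)$ of each other.*

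We call $\mathcal F_j$ a *product family* if it is the Cartesian product of $n$ convex families of scalar functions. The components of a member can then be chosen independently.

Divide each side of $X$ into $\lceil L\Delta/\delta\rceil$ equal parts, and let $Y$ be the resulting grid. Suppose that $f$ has been evaluated at the corner $l$. For $c=(j,y)$ with $1\le j\le\nu$ and $y\in Y$, define

$$
\mathcal G_c:=\{g\in\mathcal F_j:\ g(l)=f(l),\ \ y\text{ is a $\delta$-solution for }g\}.
$$

We call $c$ a *candidate* if $\mathcal G_c\neq\emptyset$. The values that a candidate allows at $x\in X$ form the set

$$
A_c(x):=\operatorname{cl}\{g(x):\ g\in\mathcal G_c\}.
$$

The logarithm of the number of candidates is at most

$$
\Lambda:=\ln\nu+n\ln(2+L\Delta/\delta). \tag{2}
$$

**Lemma 2.3.** *Let $M=\|f(l)\|+L\Delta$, and let $c=(j,y)$ be a candidate.*

(i) *Each $A_c(x)$ is a nonempty convex subset of $[-M,M]^n$, and the graph of $A_c$ is compact.*

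(ii) *If $a\in A_c(x)$ and $\operatorname{res}(x,a)=0$, then $\|x-y\|\le\rho$.*

(iii) *If $b\in A_c(x)$ and $\|x-y\|\le2\rho$, then $\operatorname{res}(x,b)\le\epsilon$.*

(iv) *Some candidate $c^*$ satisfies $f(x)\in A_{c^*}(x)$ for every $x\in X$.*

*Proof:* (i): The inequalities (1) are linear in $g$, so $\mathcal G_c$ is convex. Its members are $L$-Lipschitz and bounded by $M$. Hence $A_c$ has compact convex values and is Lipschitz in the Hausdorff metric.

(ii): Choose $g\in\mathcal G_c$ with $\|g(x)-a\|\le\delta$. Both $x$ and $y$ are $\delta$-solutions for $g$, so (ii) of Condition 2.2 applies.

(iii): By Lemma 2.1, every $g\in\mathcal G_c$ has residual at most $\delta+2L\rho\le\epsilon$ at $x$. The bound passes to the closure.

(iv): Let $f\in\mathcal F_{j^*}$, let $x^*$ be a solution for $f$, and round each coordinate of $x^*$ to a nearest grid value. The resulting point $y^*$ satisfies $\|f(y^*)-f(x^*)\|\le\delta$. Every bound that is active at $x^*$ remains active at $y^*$. Thus (1) holds at $y^*$, and $f\in\mathcal G_{(j^*,y^*)}$. ∎

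## 3 The existence of a good evaluation point

A value $b=f(x)$ refutes the candidate $c$ if $b\notin A_c(x)$. We now find a point at which every value either has a small residual or refutes many candidates.

**Lemma 3.1.** *For every nonempty set $H$ of candidates there is a point $x\in X$ with the following property. If $b\in\mathbb R^n$ and $\operatorname{res}(x,b)>\epsilon$, then $b\notin A_c(x)$ for at least $|H|/(n+2)$ candidates $c\in H$.*

*Proof:* Let $P(x)$ be the set of vectors that refute fewer than $|H|/(n+2)$ members of $H$ at $x$. That is,

$$
P(x)=\bigcup_{H'}\ \bigcap_{c\in H'}A_c(x),
$$

where $H'$ runs over the subsets of $H$ with $|H\setminus H'|<|H|/(n+2)$. We must find $x$ such that $\operatorname{res}(x,b)\le\epsilon$ for all $b\in P(x)$. If some $P(x)$ is empty, we are done. Assume therefore that none is.

By (i) of Lemma 2.3, the graph of $P$ is compact. By Carathéodory's theorem, so is the graph of $x\mapsto\operatorname{conv}P(x)$. Hence Kakutani's fixed point theorem applies to the correspondence

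$$
(x,a)\ \mapsto\ \{\Pi(x-a)\}\times\operatorname{conv}P(x)
$$

on $X\times[-M,M]^n$. It gives a pair $(x,a)$ with $\operatorname{res}(x,a)=0$, where $a$ is a convex combination of $n+1$ vectors $a^0,\dots,a^n\in P(x)$.

Let $b\in P(x)$. Each of the $n+2$ vectors $a^0,\dots,a^n,b$ refutes fewer than $|H|/(n+2)$ members of $H$. Hence some $c=(j,y)\in H$ is refuted by none of them. Since $A_c(x)$ is convex, it contains $a$ as well as $b$. Now (ii) of Lemma 2.3 gives $\|x-y\|\le\rho$, and (iii) gives $\operatorname{res}(x,b)\le\epsilon$. ∎

**Lemma 3.2.** *If every $\mathcal F_j$ is a product family, then Lemma 3.1 holds with $|H|/2$ in place of $|H|/(n+2)$.*

*Proof:* The constraints defining $\mathcal G_c$ act on each component separately. Hence $A_c(x)=\prod_i[\alpha^c_i(x),\beta^c_i(x)]$, and the endpoints are continuous in $x$. For $c=(j,y)$ define the nonnegative functions

$$
p^c_i=\max\{\alpha^c_i,0\}(x_i-l_i),\qquad q^c_i=\max\{-\beta^c_i,0\}(u_i-x_i),
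$$

$$
s^c=\max\{2\rho-\|x-y\|,0\},\qquad t^c=s^c+\sum_i(p^c_i+q^c_i).
$$

If all $p_i^c$ and $q_i^c$ vanish at $x$, then the point $a$ of $A_c(x)$ with least Euclidean norm satisfies $\operatorname{res}(x,a)=0$. In that case $s^c(x)>0$ by (ii) of Lemma 2.3. Thus $t^c>0$ on $X$.

The continuous function $W_i=\sum_{c\in H}(p^c_i-q^c_i)/t^c$ is nonpositive where $x_i=l_i$ and nonnegative where $x_i=u_i$. By the Poincaré–Miranda theorem, all the $W_i$ vanish at some $x\in X$.

Let $\operatorname{res}(x,b)>\epsilon$, and put

$$
\eta_c:=\frac1{t^c}\Big(s^c+\sum_{i:\,b_i\le0}p^c_i+\sum_{i:\,b_i>0}q^c_i\Big)\in[0,1].
$$

If $\eta_c>0$, then $b\notin A_c(x)$. For the term $s^c$ this follows from (iii) of Lemma 2.3, and for the other terms it follows from the sign of $b_i$. Since $W(x)=0$,

$$
\sum_{c\in H}\eta_c=\sum_{c\in H}\frac{s^c+\frac12\sum_i(p^c_i+q^c_i)}{t^c}\ge\frac{|H|}2 .
$$

Hence at least $|H|/2$ candidates are refuted. ∎

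## 4 A class of methods and its complexity

**Algorithm.**

**Step 0.** Evaluate $f(l)$. Let $H^1$ be the set of all candidates, and let $k:=1$.

**Step 1.** Let $x^k$ be a point given by Lemma 3.1 for $H=H^k$. For product families, use Lemma 3.2.

**Step 2.** Evaluate $f(x^k)$. If $\operatorname{res}(x^k,f(x^k))\le\epsilon$, return $x^k$.

**Step 3.** Let $H^{k+1}:=\{c\in H^k:\ f(x^k)\in A_c(x^k)\}$, increase $k$ by one, and return to Step 1.

Step 1 depends only on the given families and on the values already observed.

**Theorem 4.1.** *Suppose that Condition 2.2 holds, and let $\Lambda$ be given by (2). The algorithm returns a point with residual at most $\epsilon$ after at most*

$$
2+(n+2)\Lambda
$$

*evaluations of $f$. If every $\mathcal F_j$ is a product family, then $2+\Lambda/\ln2$ evaluations suffice.*

*Proof:* By (iv) of Lemma 2.3, the candidate $c^*$ is never removed. If Step 3 has been executed $k$ times, then Lemma 3.1 gives

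$$
1\le|H^{k+1}|\le\Big(1-\frac1{n+2}\Big)^k\exp(\Lambda).
$$

Hence $k\le(n+2)\Lambda$. Step 0 and the last iteration account for two more evaluations. For product families the factor is $1/2$ by Lemma 3.2. ∎

**Remark 4.2.** Requirement (ii) of Condition 2.2 cannot be dropped. The mappings $\mathrm{id}-g$, where $g$ ranges over the self-maps of the cube with a given Lipschitz bound, form a convex family. For this family Hirsch, Papadimitriou and Vavasis [8] proved that deterministic methods need exponentially many evaluations.

## 5 Convex families of $P_0$-functions

We first explain what convexity means for $P_0$-functions. The definition of a $P_0$-function supplies, for each pair of points, an index that may depend on the function. Convexity amounts to having one weighted choice of indices that works for the whole family.

**Lemma 5.1.** *The convex hull of a nonempty family $\mathcal F$ consists of $P_0$-functions if and only if the following holds. For every pair $x\ne y$ there is a nonzero vector $d\ge0$, supported on $S=\{i:x_i\ne y_i\}$, such that*

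$$
\sum_id_i(x_i-y_i)(g_i(x)-g_i(y))\ge0\qquad\text{for all }g\in\mathcal F .
$$

*Proof:* The inequality is preserved by convex combinations and implies the $P_0$-property. Conversely, the vectors $\big((x_i-y_i)(g_i(x)-g_i(y))\big)_{i\in S}$ with $g\in\operatorname{conv}\mathcal F$ form a convex set that misses the open negative orthant of $\mathbb R^S$. A separating hyperplane gives $d$. ∎

Monotonicity is the case of equal weights. Condition 1.2 allows $d$ to depend on $(x,y)$ in any way.

To apply Theorem 4.1 we need a quantitative form of uniqueness. The constant in the next lemma is exponential in $n$, but only its logarithm enters the complexity. The device of comparing $x$ with a point that agrees with it in some coordinates is familiar from the regularization theory of $P_0$-functions [5].

**Lemma 5.2.** *Let $g$ be $L$-Lipschitz on a box, let $0<\lambda\le L$, and suppose that $g-\lambda\,\mathrm{id}$ is a $P_0$-function. Put $K=2L/\lambda$. If $\eta\ge0$ and*

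$$
(x_i-y_i)(g_i(x)-g_i(y))\le\eta|x_i-y_i|\qquad(i\in N),
$$

*then $\|x-y\|\le\eta K^n/(2L)$. In particular, a family of such mappings satisfies (ii) of Condition 2.2 with $\delta=\epsilon K^{-n}/3$.*

*Proof:* Put $d_i=|x_i-y_i|$ and $d_0=0$, and number the coordinates so that $d_1\le\dots\le d_n$. Fix $k$ with $d_k>0$. Let $z$ agree with $x$ in the first $k-1$ coordinates and with $y$ in the others. Then $\|z-y\|=d_{k-1}$, and $x$ and $z$ differ exactly in the coordinates $k,\dots,n$. The $P_0$-property for the pair $x,z$ gives an index $i\ge k$ with

$$
\lambda d_i^2\le(x_i-y_i)(g_i(x)-g_i(z))\le d_i(\eta+Ld_{k-1}).
$$

Since $d_k\le d_i$, we obtain

$$
d_k\le\eta/\lambda+(K/2)\,d_{k-1}.
$$

This also holds when $d_k=0$. As $K\ge2$, induction gives $d_k\le(\eta/\lambda)K^{k-1}$, and the case $k=n$ is the first assertion. The second follows by taking $\eta=2\delta$, as (iii) of Lemma 2.1 allows. ∎

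**Theorem 5.3.** *Let $X=[0,1]^n$. Suppose that Condition 1.2 holds on $X$, and that $f$ is $L$-Lipschitz for a given $L$. Then a point with residual at most $\epsilon$ can be found with at most*

$$
2+(n+2)\Big(\ln\nu+n(n+2)\ln\frac{8L}\epsilon\Big)
$$

*evaluations of $f$. If every $\mathcal F_j$ is a product family, then $2+\log_2\nu+n(n+2)\log_2(8L/\epsilon)$ evaluations suffice.*

*Proof:* Keep only the $L$-Lipschitz members of each family, and add $(\epsilon/2)\,\mathrm{id}$ to them and to $f$. Convexity and product structure are preserved, and residuals change by at most $\epsilon/2$.

Lemma 5.2 applies to the new mappings with Lipschitz constant $2L$, $\lambda=\epsilon/2$ and $K=8L/\epsilon$. Hence Condition 2.2 holds with tolerance $\epsilon/2$ and $\delta=\epsilon K^{-n}/6$. Since

$$
2+2L/\delta=2+\tfrac32K^{n+1}\le K^{n+2},
$$

Theorem 4.1 gives both bounds. ∎

We return to the CP on the orthant, and use part (I) of Theorem 3.3 of [9]. Under Condition 1.1, it states that for each $\bar w\in\mathbb R^n_{++}\times\mathbb R^n_-\times\mathbb R^n_+$ and $\theta\in(0,1]$, the equation $U(u,x,y)=\theta\bar w$ has a unique solution, and that these solutions are bounded as $\theta$ varies. For $\bar w=(e,0,0)$ we obtain points $x(\theta)$ and a number $R\ge2$ such that

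$$
x(\theta)>0,\quad x_i(\theta)f_i(x(\theta))=\theta\ \ (i\in N),\quad\|x(\theta)\|\le R,\quad\|f(x(\theta))\|\le R \tag{3}
$$

for all $\theta\in(0,1]$. We locate one point of this trajectory directly, without tracing it.

**Theorem 5.4.** *Suppose that Conditions 1.1 and 1.2 hold. Let a number $R$ satisfying (3) and a Lipschitz constant $L$ of $f$ on $[0,R]^n$ be given. Then a point $x>0$ with $\|\min\{x,f(x)\}\|\le\epsilon$ can be found with*

$$
O\Big(n^3\log\frac{LR}\epsilon+n\log\nu\Big)
$$

*evaluations of $f$.*

*Proof:* Let $\theta=\epsilon^2/4$ and $X=[\theta/R,R]^n$. By (3), we have $x(\theta)\in X$ and $\|\min\{x(\theta),f(x(\theta))\}\|\le\epsilon/2$. Moreover, $x(\theta)$ is a zero of the mapping

$$
\hat f_i(x):=f_i(x)-\theta/x_i\qquad(i\in N).
$$

Make the same change to every member of each $\mathcal F_j$ that is $L$-Lipschitz on $X$. The resulting families are convex.

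On $X$ the derivative of $-\theta/x_i$ lies between $\lambda:=\theta/R^2$ and $R^2/\theta$. Adding a separable nondecreasing mapping preserves the $P_0$-property. Hence Lemma 5.2 applies with $\hat L=L+R^2/\theta$ and $K=2\hat L/\lambda$.

Run the algorithm on $\hat f$ with tolerance $\hat\epsilon=\epsilon/(4LK^n)$ and $\delta=\hat\epsilon K^{-n}/3$. Since $\ln(2+\hat LR/\delta)=O(n\log(LR/\epsilon))$, Theorem 4.1 gives the stated number of evaluations.

By (ii) of Lemma 2.1, the output yields a $2\hat L\hat\epsilon$-solution $x$ for $\hat f$. By (iii) of Lemma 2.1 and Lemma 5.2,

$$
\|x-x(\theta)\|\le2\hat\epsilon K^n=\epsilon/(2L).
$$

The mapping $\min\{x,f(x)\}$ is $L$-Lipschitz on $X$, so the assertion follows. ∎

## 6 Some examples of the families

Throughout this section $X=[0,1]^n$. Because $\nu$ enters the bounds through its logarithm, we can afford to list exponentially many families. This gives results whose hypotheses concern $f$ alone.

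A matrix $J$ is a $P_0$-matrix, meaning that its principal minors are nonnegative, if and only if $x\mapsto Jx$ is a $P_0$-function [2]. If the Jacobians of a $C^1$ mapping $g$ lie in a closed convex set of $P_0$-matrices, then $g$ is a $P_0$-function. Indeed, $g(x)-g(y)=\bar J(x-y)$, where $\bar J$ is the average of the Jacobian over the segment.

We say that a sign pattern $\sigma\in\{0,\pm1\}^{n\times n}$ has *no positive feedback* if

$$
(-1)^{k-1}\sigma_{i_1i_2}\sigma_{i_2i_3}\cdots\sigma_{i_ki_1}\ge0
$$

for all $k\ge1$ and all distinct $i_1,\dots,i_k$.

**Corollary 6.1.** *Let $f$ be $C^1$ and $L$-Lipschitz, with $L$ given. Suppose that for some unknown pattern $\sigma$ with no positive feedback, each $\partial f_i/\partial x_j$ is everywhere a nonnegative multiple of $\sigma_{ij}$. Then $O(n^2\log(2L/\epsilon))$ evaluations suffice to reach residual $\epsilon$.*

*Proof:* For a matrix conforming to $\sigma$, every term in the expansion of a principal minor is nonnegative. Hence the $C^1$ mappings conforming to $\sigma$ form a product family of $P_0$-functions. Apply Theorem 5.3 with $\nu\le3^{n^2}$. ∎

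For example, let $\sigma_{ij}=1$ for $j\le i$, $\sigma_{i,i+1}=-1$, and $\sigma_{ij}=0$ otherwise. Each cycle of this pattern climbs by unit steps and returns in one step, so there is no positive feedback.

This family contains the linear mapping whose only nonzero entries are $J_{i,i+1}=-1$ and $J_{n1}=1$. For $n\ge3$, the vector $e^1+e^2$ shows that $J$ has no finite handicap. Moreover, $J$ has an eigenvalue with negative real part. It is therefore not monotone in any inner product, and $I-\alpha J$ is not nonexpansive in any norm for any $\alpha>0$.

**Corollary 6.2.** *Let $f$ be $C^1$, and suppose that its Jacobians lie in a set*

$$
\mathcal K=\operatorname{conv}\{J^1,\dots,J^m\}+\{E:\ |E_{ij}|\le W_{ij}\ (i,j\in N)\}
$$

*which consists of $P_0$-matrices of norm at most $L$. Only $m$ and $L$ are given. Then $O(mn^4\log(2L/\epsilon))$ evaluations suffice to reach residual $\epsilon$. If $m=1$, so that $\mathcal K$ is an interval of matrices, then $O(n^3\log(2L/\epsilon))$ evaluations suffice.*

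*Proof:* Let $\lambda=\epsilon/2$ and $K=8L/\epsilon$. We claim that $J+\lambda I+E$ is a $P_0$-matrix whenever $J\in\mathcal K$ and $\|E\|\le K^{-n}$. Otherwise some $v\ne0$ satisfies

$$
v_i\,[(J+\lambda I)v]_i\le K^{-n}\|v\|\,|v_i|\qquad(i\in N).
$$

Lemma 5.2, applied to $J+\lambda I$ with Lipschitz constant $2L$, then gives $\|v\|\le\|v\|/(4L)$, which is impossible.

Let $h=K^{-n}/(3n)$. Round the entries of each $J^k$ to the nearest multiples of $h$, and replace each $W_{ij}$ by a multiple of $h$ in $[W_{ij}+h,W_{ij}+2h]$. The resulting set $\hat{\mathcal K}$ contains $\mathcal K$, and each of its members is within $3nh$ of $\mathcal K$ in norm. By the claim, $\hat{\mathcal K}+\lambda I$ consists of $P_0$-matrices.

There are at most $(2L/h+5)^{(m+1)n^2}$ possible rounded data. For each of them for which $\hat{\mathcal K}+\lambda I$ consists of $P_0$-matrices, list the family of $C^1$ mappings with Jacobians in that set. These families are convex, and they are product families when $m=1$. One of them contains $f+\lambda\,\mathrm{id}$, and $\ln\nu=O(mn^3\log K)$. Apply Theorem 5.3 to $f+\lambda\,\mathrm{id}$ with tolerance $\epsilon/2$. ∎

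When a better error bound than Lemma 5.2 is available, Theorem 4.1 saves a factor $n$.

**Corollary 6.3.**

(i) *Let $f$ belong to a given convex family of $L$-Lipschitz $P_*(\kappa)$-mappings. Then $O(n^2\log(2nL(1+\kappa)/\epsilon))$ evaluations suffice to reach residual $\epsilon$.*

(ii) *Let $|\cdot|_*$ be any given norm with $\|v\|\le|v|_*\le C\|v\|$, and let $g:X\to X$ be nonexpansive in this norm. Then $O(n^2\log(2C/\epsilon))$ evaluations suffice to find $x$ with $\|x-g(x)\|\le\epsilon$.*

*Proof:* (i): Add $(\epsilon/2)\,\mathrm{id}$ to each member. The function $t+4\kappa\max\{t,0\}$ has slopes between $1$ and $1+4\kappa$. By (iii) of Lemma 2.1, any two $\delta$-solutions therefore satisfy

$$
(\epsilon/2)\|x-y\|^2\le2n(1+4\kappa)\delta\|x-y\|.
$$

(ii): The mappings $F=\mathrm{id}-(1-\epsilon/2)g$ form a convex family and are $(C+1)$-Lipschitz. Since $(1-\epsilon/2)g$ maps $X$ into itself, the residual of $F$ at $x$ is $\|F(x)\|$. Any two $\delta$-solutions satisfy

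$$
(\epsilon/2)\|x-y\|\le|F(x)-F(y)|_*\le2C\delta.
$$

In both cases Condition 2.2 holds with tolerance $\epsilon/2$ and with $1/\delta$ polynomial in the stated parameters. Apply Theorem 4.1. ∎

Part (ii) extends the polynomial bounds of [1, 7] from the $\ell_p$-norms to all norms.

## 7 A lower bound for convex families

We show that the first bound of Theorem 4.1 is nearly optimal, even when $\nu=1$. The mappings constructed here are not claimed to be $P_0$-functions.

Fix integers $m\ge8$ and $q\ge1$, and put

$$
n=2m+1,\qquad T=mq,\qquad\gamma=m^{-4},\qquad h(t)=\min\{1,\max\{0,t\}\}.
$$

The variables are

$$
x=(s,z,w)\in X:=[0,3T-1]\times[0,1]^m\times[0,1]^m .
$$

Each instance hides $T$ digits. The block $w$ determines one digit at a time, the block $z$ stores the digits already found, and $s$ acts as a clock. The constants in the notation $n^{O(q)}$ are absolute.

**Finding a digit.** For a permutation $\pi$ of $\{1,\dots,m\}$, call $j=\pi^{-1}(m)$ its *digit*. Define

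$$
\varphi_\pi(w)=\max\Big\{1-\sum_iw_i,\ \ \max_{i\ne j}\,(w_i-\gamma\pi(i))\Big\},
$$

$$
\psi_\pi(w)=\min_{w'\in\mathbb R^m}\Big\{\varphi_\pi(w')+\frac{m^6}2|w'-w|_2^2\Big\}+\frac\gamma2|w|_2^2 .
$$

This is a variant of the resisting function of Nemirovski and Yudin [15], smoothed locally as in [6]. The function $\varphi_\pi$ is convex, with Euclidean Lipschitz constant $\sqrt m$. By the standard properties of the Moreau envelope, $\psi_\pi$ is $\gamma$-strongly convex and its gradient has Euclidean Lipschitz constant $m^6+\gamma$. The minimizing $w'$ lies within $m^{-11/2}$ of $w$. Hence $\nabla\psi_\pi(w)$ depends only on the values of $\varphi_\pi$ in the Euclidean ball of radius $m^{-5}$ about $w$.

The digit is read off by the function

$$
Q(w):=\sum_{i=1}^m i\,h(2w_i-\tfrac12)\in[0,m^2].
$$

**Lemma 7.1.** *Let $\psi$ be a convex combination of functions $\psi_\pi$ and of $|w|_2^2/2$. Suppose that permutations with digit $j$ carry weight at least $1-2\gamma$. Then the minimizer $w$ of $\psi$ on $[0,1]^m$ satisfies $Q(w)=j$.*

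*Proof:* Let $\varphi^j(w)=\max\{1-\sum_iw_i,\ \max_{i\ne j}w_i\}$. On the cube, $|\psi_\pi-\varphi^j|\le2m^{-3}$ when $\pi$ has digit $j$. Each other function in the combination differs from $\varphi^j$ by at most $m$. Thus $|\psi-\varphi^j|\le4m^{-3}$.

Since $\varphi^j(e^j)=0$, the minimizer satisfies $\varphi^j(w)\le8m^{-3}$. Hence $w_i\le1/4$ for $i\ne j$, and $w_j\ge1-8m^{-2}\ge3/4$. ∎

**Storing the digits.** Let $B=16m^2$. For $k=(r-1)m+i$ with $1\le r\le q$ and $1\le i\le m$, put

$$
v^k=B^{-r}e^i,\qquad d_k(z)=\operatorname{dist}(B^rz_i,\ B\mathbb Z).
$$

Let $z=\sum_k\xi_kv^k$ with all $\xi_k\in[0,m^2]$. Then $z\in[0,1]^m$, and summing a geometric series gives

$$
0\le d_k(z)-\xi_k\le1/8\qquad\text{whenever }\xi_1,\dots,\xi_{k-1}\text{ are integers.} \tag{4}
$$

Fix a $2$-Lipschitz function $\operatorname{rd}$ that equals the nearest integer on the points within $1/4$ of $\mathbb Z$. Define $Z_c(z)=\sum_{k\le c}\operatorname{rd}(d_k(z))\,v^k$.

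**The family.** An *instance* is a sequence of permutations $\pi^1,\dots,\pi^T$, with digits $j_1,\dots,j_T$. Put $E_0=0$ and

$$
E_k(z)=\max_{i\le k}|d_i(z)-j_i|,\qquad\omega_k=h(2-8E_k),\qquad\chi_k=h(2-4E_k).
$$

To the integers $s=3k,\ 3k+1,\ 3k+2$ assign, respectively, the triples

$$
(a,b,c)=(k+1,\,k,\,k),\quad(k+1,\,k+1,\,k),\quad(k+1,\,k+1,\,k+1).
$$

At integer values of $s$, the mapping $F=(F_s,F_z,F_w)$ of the instance is

$$
\begin{aligned}
F_s&=1-\gamma+\frac{\gamma s}{6T}-\omega_b(z),\\
F_z&=z-Z_c(z)-(a-c)\,Q(w)\,v^a,\\
F_w&=\chi_{a-1}(z)\,\nabla\psi_{\pi^a}(w)+(1-\chi_{a-1}(z))\,w .
\end{aligned}
$$

Between consecutive integers we interpolate linearly in $s$. Let $\mathcal F$ be the convex hull of these mappings. Its members are $n^{O(q)}$-Lipschitz.

**Lemma 7.2.** *Let $0<\delta\le\gamma$. Any two $\delta$-solutions for the same member of $\mathcal F$ are within distance $n^{O(q)}\delta$. The mapping of a single instance has a solution with $z=\sum_{k\le T}j_kv^k$.*

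*Proof:* Fix a convex combination $F$ of instances. Call a string of digits *heavy* if the instances that begin with it have total weight at least $1-2\gamma$. Since $1-2\gamma>1/2$, the heavy strings are the prefixes of a longest one, $j^*_1,\dots,j^*_p$, where possibly $p=0$.

For $s\in[0,3T-1]$ let $t=\min\{\lfloor s\rfloor,3T-2\}$, and let $\beta=\beta(s)$ be the value of $b$ at $t$. At both ends of $[t,t+1]$ we have

$$
a-1\le\beta,\qquad c\le\beta\le b. \tag{5}
$$

Let $I$ be the interval of those $s$ with $\beta(s)\le p$.

*A reference curve.* For $s\in I$, modify $F_w$ and $F_z$ in two ways. Replace each $\chi_k(z)$ by the indicator that the instance begins with $j^*_1,\dots,j^*_k$, and replace $Z_c(z)$ by $\sum_{k\le c}j^*_kv^k$. By (5), this makes sense.

The modified $F_w$ does not depend on $z$, and it is the gradient of a $\gamma$-strongly convex function of $w$. Let $w(s)$ be the minimizer of this function on the cube. Let $z(s)$ be the zero of the modified $F_z$ at $w=w(s)$. By strong convexity, both curves are $n^{O(q)}$-Lipschitz on $I$.

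Define $\Phi(s):=F_s(s,z(s),w(s))$, and write

$$
\Phi(s)=1-\gamma+\frac{\gamma s}{6T}-\Omega(s).
$$

We claim that the continuous function $\Omega$ is nonincreasing on $I$. There are three cases.

- If $t=3k$, then $w(s)$ and $z(s)$ are constant. As $\omega_{k+1}\le\omega_k$, the function $\Omega$ does not increase.
- If $t=3k+1$, then $k+1\le p$, and Lemma 7.1 gives $Q(w(s))=j^*_{k+1}$. Hence $z(s)=\sum_{i\le k+1}j^*_iv^i$, and $\Omega$ is constant.
- If $t=3k+2$, then $z(s)=\sum_{i\le k+1}j^*_iv^i+\xi v^{k+2}$ with $\xi\in[0,m^2]$. By (4), $\Omega$ equals the weight of the string $j^*_1,\dots,j^*_{k+1}$, so it is again constant.

Therefore

$$
\Phi(s')-\Phi(s)\ge\frac{\gamma}{6T}(s'-s)\qquad(s,s'\in I,\ s\le s'). \tag{6}
$$

*Approximate solutions lie near the curve.* Let $x=(s,z,w)$ be a $\delta$-solution. If $s>0$, then $F_s(x)\le\gamma$ by (1). By (5), the weighted average of $\omega_\beta(z)$ over the instances is then at least $1-2\gamma$. The same holds trivially if $s=0$.

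Every instance with $\omega_\beta(z)>0$ has $E_\beta(z)<1/4$. These instances therefore share their first $\beta$ digits, which form a heavy string. It follows that $s\in I$ and that

$$
|d_i(z)-j^*_i|<1/4\qquad(i\le\beta).
$$

Consequently the two replacements above change nothing at $x$.

Strong convexity and (iii) of Lemma 2.1 now give $\|w-w(s)\|\le n^{O(q)}\delta$. Hence $z-F_z(x)$ is within $n^{O(q)}\delta$ of the point $z(s)\in[0,1]^m$. Since the residual is at most $\delta$, we get $\|z-z(s)\|\le n^{O(q)}\delta$. Thus also $|F_s(x)-\Phi(s)|\le n^{O(q)}\delta$.

*Conclusion.* Let $x$ and $x'$ be $\delta$-solutions with $s\le s'$. If $s<s'$, then (1) gives $F_s(x)\ge-\delta$ and $F_s(x')\le\delta$, so $s'-s\le n^{O(q)}\delta$ by (6). In either case, the Lipschitz property of the curve gives $\|x-x'\|\le n^{O(q)}\delta$.

For a single instance we have $p=T$ and $\Phi(3T-1)<0$. The endpoint of the curve is then a solution, and its block $z$ is $\sum_kj_kv^k$. ∎

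**Theorem 7.3.** *Let $m\ge8$, $q\ge1$ and $n=2m+1$. There are data satisfying Condition 2.2, with $\nu=1$ and with $L$, $\Delta$, $1/\epsilon$ and $1/\delta$ at most $n^{O(q)}$, for which the following holds. Every deterministic method that reaches residual $\epsilon$ for all members of the family needs more than*

$$
qm(\lfloor m/2\rfloor-1)=\Omega(qn^2)
$$

*evaluations for some member. For these data, the bound of Theorem 4.1 is $O(qn^2\log n)$.*

*Proof:* Use the family $\mathcal F$. By (ii) of Lemma 2.1 and Lemma 7.2, we can choose $\epsilon=n^{-O(q)}$ so that every point with residual at most $\epsilon$ is within $B^{-q}/3$ of the solution. By Lemma 7.2, Condition 2.2 then holds for some $\delta=n^{-O(q)}$. Two instances whose digit strings differ only in the last place have solutions at least $B^{-q}$ apart, so they have no common acceptable output.

We answer the evaluations in $T$ stages, each consisting of $\lfloor m/2\rfloor-1$ evaluations. During stage $k$, the permutations $\pi^1,\dots,\pi^{k-1}$ are fixed, and the values $1,2,\dots$ of $\pi^k$ are assigned in increasing order. At a requested point $(s,z,w)$ we do two things.

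1. We assign the next value to an unassigned index $i^*$ with the largest $w_i$.
2. If an unassigned index $j$ satisfies $|d_k(z)-j|<1/2$, we assign the next value to $j$.

At most $m-2$ values are assigned in the stage. In every completion of the instance, the digit $j_k$ is therefore one of the indices still unassigned.

By the second rule, $E_k(z)\ge1/2$ in every completion. Thus $\omega_i(z)=\chi_i(z)=0$ for $i\ge k$, and $\pi^{k+1},\dots,\pi^T$ do not affect the value of $F$.

By the first rule, every unassigned index $i$ satisfies

$$
w_i-\gamma\pi^k(i)\le w_{i^*}-\gamma\pi^k(i^*)-\gamma .
$$

Since $\gamma>2m^{-5}$, these indices do not affect $\varphi_{\pi^k}$ in the ball of radius $m^{-5}$ about $w$. Hence they do not affect $\nabla\psi_{\pi^k}(w)$.

All completions therefore give the same value of $F$, and we return this value. At the end of each stage $k<T$ we complete $\pi^k$ arbitrarily. After stage $T$, at least two values of $j_T$ remain consistent with all the answers. A method that has stopped by then fails on one of the corresponding instances. ∎

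## 8 Concluding remarks

For Lipschitz $P_0$-functions, membership in a known convex family is enough to make the number of evaluations polynomial in the dimension and in the number of digits of accuracy. Monotonicity is one instance of this assumption, and no bound on the handicap is needed. Three questions remain open.

First, Step 1 of the algorithm rests on a fixed point theorem applied to exponentially many candidates. It would be valuable to find nonmonotone families for which this step can be replaced by a polynomial-time computation.

Second, Theorem 7.3 concerns general convex families. We do not know whether the exponent $3$ in Theorem 5.3 can be lowered.

Third, Corollary 6.2 requires the set containing the Jacobians to have a short description. We do not know whether polynomially many evaluations suffice when one knows only that the convex hull of the Jacobians of $f$ consists of $P_0$-matrices.

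## References

[1] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911, 2024.

[2] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[3] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[4] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[5] F. Facchinei and C. Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM Journal on Control and Optimization*, 37:1150–1161, 1999.

[6] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[7] S. Haslebacher, J. Lill, P. Schnider, and S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2025.

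[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

[9] K. Hotta and A. Yoshise. Global convergence of a class of non-interior-point algorithms using Chen-Harker-Kanzow functions for nonlinear complementarity problems. Discussion Paper No. 708, Institute of Policy and Planning Sciences, University of Tsukuba, 1996.

[10] B. Jansen, K. Roos, T. Terlaky, and A. Yoshise. Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. *Mathematical Programming*, 78:315–345, 1997.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

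[13] H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research*, 10:515–522, 1985.

[14] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
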